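# Spin Structures and the Optimal Error of Nonlinear Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Together with their local tangent space alignment algorithm, Zhang and Zha proposed a nonlinear alignment problem, in which global coordinates and local Jacobi matrices are fitted to the data simultaneously. We determine how small its error can be for data sampled from an arbitrary closed manifold. With neighborhoods of radius $h$, the optimal mean squared error has exact order $h^3$, $h^4\log(1/h)$ or $h^4$. In dimension at least three, these orders occur precisely when the manifold is non-orientable, orientable but not spin, and spin, respectively. Every orientable surface, including the flat torus, has the logarithmic order. We also find the optimal order of the $p$-th moment of the local errors for every $p\ge1$, leaving only a power of the logarithm undetermined in one borderline case. The results hold for finite samples, and the lower bounds assume no regularity of the coordinates.

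## 1. Introduction

Data that depend on angles, rotations, directions or shapes lie near closed manifolds such as tori, rotation groups and projective spaces. A closed $d$-dimensional manifold has no global coordinate system in $\mathbb R^d$, so every reduction of such data to $d$ dimensions fails somewhere. Manifold learning methods, however, minimize an average of local errors, and a failure confined to a small set may contribute very little to that average. It is natural to ask how much the topology really costs, and which part of the topology is responsible.

We study this question for an objective introduced by Zhang and Zha [21, sections 3 and 4]. Their local tangent space alignment (LTSA) algorithm fits the global coordinates $T$, in each neighborhood, by an affine function of the tangent coordinates. They also proposed fitting in the opposite direction, by minimizing
$$E(J,T)=\sum_{i=1}^N\big\|(X-J_iT)S_i(I-ee^T/k)\big\|_F^2. \tag{1.1}$$
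Here $X$ is the data matrix, $S_i$ selects the $k$ neighbors of the $i$-th point, $e$ is the vector of ones, and the $J_i$ are unknown $m\times d$ Jacobi matrices. They called this *nonlinear alignment* and viewed LTSA as an approximate way of solving it. This objective suits our question because it is unchanged by invertible affine transformations of $T$. The error cannot be lowered by shrinking the coordinates, so its infimum depends on the data and not on a normalization.

Two lines of earlier research are relevant. The first analyzes alignment methods, mostly for manifolds that have global coordinates; see [17, 18, 20] for LTSA. The closest result is due to Goldberg and Ritov [4]. For isometric images of Euclidean domains, they prove that the mean squared error is $O(h^4)$, where $h$ is the neighborhood radius, even when the $J_i$ must have orthonormal columns. The second line deals with topology. Singer and Wu [16] detect orientability from a sample, Scoccola and Perea [15] estimate the first two Stiefel–Whitney classes, and Paluzo-Hidalgo and Ike [13] obtain obstructions to single-chart autoencoders. Kohli, Cloninger and Mishne [11] embed closed manifolds by tearing them. These papers detect or work around the obstructions. To our knowledge, the least error that the obstructions force has not been determined.

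We find its exact order for every closed manifold. In dimension at least three it depends on the first two Stiefel–Whitney classes and on nothing else. In particular, every spin manifold of dimension at least three attains the order $h^4$ known for isometric images of Euclidean domains.

Several of our tools come from the study of manifold-valued maps: retraction away from a dual skeleton [1, 6], averaging over translated skeleta [6, 19], and enclosing defects in balls [9, 14]. Logarithmic energies of unit vector fields on surfaces are studied in [8]. The additional difficulty here is that the Jacobi matrices must come from actual coordinates, so a field of tangent frames is not enough. We overcome this with a uniform version of the Smale–Hirsch immersion theorem, combined with many inexpensive point singularities.

Section 2 formulates the problem and states the main theorem. Section 3 relates the discrete errors to a differential quantity. In section 4 we construct coordinates that give the upper bounds, and in section 5 we prove the lower bounds. Section 6 gives examples, and section 7 lists remaining questions.

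## 2. Nonlinear Alignment and the Tangent Bundle

Let $M\subset\mathbb R^m$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. Write $P_x$ for the orthogonal projector onto the tangent space $T_xM$, and put $B(x,r)=\{y\in M:|y-x|<r\}$. A *frame* at $x$ is an $m\times d$ matrix whose columns form a basis of $T_xM$.

We are given points $x_1,\dots,x_N\in M$ and neighborhood index sets $I_1,\dots,I_N$. For coordinates $T=[\tau_1,\dots,\tau_N]\in\mathbb R^{d\times N}$, define
$$\varepsilon_i(T)^2=\min_{b\in\mathbb R^m,\;J\in\mathbb R^{m\times d}}\ \frac1{|I_i|}\sum_{j\in I_i}|x_j-b-J\tau_j|^2, \tag{2.1}$$
$$\mathcal E_p(T)=\frac1N\sum_{i=1}^N\varepsilon_i(T)^p,\qquad \mathcal E_p^*=\inf_T\mathcal E_p(T).$$
For neighborhoods of $k$ points we have $\min_JE(J,T)=Nk\,\mathcal E_2(T)$. Each $\varepsilon_i$ depends only on the span of $e^T$ and the rows of $T$, and does not increase when this span is enlarged. Hence the constraints $TT^T=I_d$ and $Te=0$ would not change $\mathcal E_p^*$.

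We assume that, for a fixed constant $\kappa$,

- **(S1)** $\{j:x_j\in B(x_i,h)\}\subset I_i\subset\{j:x_j\in B(x_i,\kappa h)\}$ for every $i$;
- **(S2)** every ball $B(x,h/100)$, $x\in M$, contains between $Nh^d/\kappa$ and $\kappa Nh^d$ data points.

These conditions cover $k$-nearest neighborhoods of independent samples from a density bounded above and away from zero. If $k/\log N\to\infty$ and $k/N\to0$, Chernoff bounds on a net show that they hold with probability tending to one, with $h$ a constant multiple of $(k/N)^{1/d}$. Taking $b=x_i$ and $J=0$ always gives
$$\varepsilon_i(T)\le\kappa h. \tag{2.2}$$

Throughout, $h$ is sufficiently small and $L=\log(1/h)$. The positive constants $c$ and $C$ may depend on $M$, $\kappa$ and $p$, but not on $h$, the sample or $T$. The symbol $\asymp$ denotes two-sided bounds with such constants.

Fix a smooth triangulation of $M$, and let $M^j$ be its $j$-skeleton. Define $q$ to be the largest integer in $\{1,\dots,d\}$ such that there is a continuous field of frames on $M^{q-1}$. By cellular approximation, $q$ does not depend on the triangulation. If $q<d$, the tangent bundle $TM$ is nontrivial over $M^q$.

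**Theorem 2.1.** *Assume (S1) and (S2), and let $p\ge1$. Except when $p=q=d\ge3$,*
$$\mathcal E_p^*\asymp\begin{cases}h^{2p},&p<q\ \text{ or }\ p=q=1,\\ h^{2p}L,&p=q\ge2,\\ h^{p+q},&p>q.\end{cases}$$
*When $p=q=d\ge3$, we have $ch^{2d}L\le\mathcal E_d^*\le Ch^{2d}L^{d+1}$.*

The exceptional case does not concern (1.1), for which the answer is complete. Recall that $M$ is *spin* if its Stiefel–Whitney classes $w_1$ and $w_2$ both vanish.

**Corollary 2.2.** *Under (S1) and (S2),*
$$\mathcal E_2^*\asymp\begin{cases}h^3,&M\text{ is not orientable},\\ h^4\log(1/h),&M\text{ is orientable, and }d=2\text{ or }w_2\ne0,\\ h^4,&M\text{ is spin and }d\ge3.\end{cases}$$

*Proof.* A vector bundle is trivial over the 1-skeleton exactly when it is orientable. An orientable bundle of rank at least three is trivial over the 2-skeleton exactly when $w_2=0$ [12, Chapter II]. The three cases are therefore $q=1$, $q=2$ and $q\ge3$. ∎

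The following picture may help in reading the proofs. The coordinates must be singular on a set of codimension $q$. A neighborhood at distance $r$ from this set has error about $h^2/(h+r)$. Integrating the $p$-th power against $r^{q-1}dr$ gives the three regimes.

## 3. Local Errors and the Nonlinearity of a Coordinate Map

By an *immersion* we mean a map $u$ from an open subset of $M$ to $\mathbb R^d$ whose derivative is invertible and locally Lipschitz. Bounds on second derivatives are understood almost everywhere. Let $A=\nabla u$ be the frame whose columns are the gradients of the components of $u$. We define the *nonlinearity* of $u$ by
$$\Gamma_u(x)=\sup_{\xi\in\mathbb R^d\setminus\{0\}}\frac{\|D(A\xi)(x)\|}{|A(x)\xi|}.$$
Like $\varepsilon_i$, it is unchanged by invertible affine transformations of the coordinates.

Suppose that $\chi$ is a local parametrization of $M$ with $\|D\chi\|,\|D^2\chi\|\le Cs$ and $\|(D\chi)^{-1}\|\le C/s$, and put $v=u\circ\chi$. Differentiating the identity $A\circ\chi=D\chi\,(D\chi^TD\chi)^{-1}Dv^T$ gives
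$$\Gamma_u\circ\chi\le\frac Cs\big(1+\|(Dv)^{-1}\|\,\|D^2v\|\big). \tag{3.1}$$

We first show that a map of small nonlinearity gives coordinates of small error.

**Lemma 3.1.** *Let $\theta:M\to[0,C]$ be $C$-Lipschitz, and let $u$ be an immersion of $\{\theta>0\}$ with $\Gamma_u\le C/\theta$. Then*
$$\mathcal E_p^*\le Ch^{2p}\int_M(h+\theta)^{-p}.$$

*Proof.* Put $\tau_j=u(x_j)$ if $\theta(x_j)>0$, and $\tau_j=0$ otherwise. We claim that $\varepsilon_i\le Ch^2/(h+\theta_i)$, where $\theta_i=\theta(x_i)$. By (2.2) we may assume that $\theta_i/h$ exceeds a large constant. Then $\theta\ge\theta_i/2$ on the shortest geodesics from $x_i$ to its neighbors.

Let $A_0=A(x_i)$. On these geodesics, Gronwall's inequality gives $|A\xi-A_0\xi|\le C(h/\theta_i)|A_0\xi|$. Integrating, we obtain
$$\big|\xi\cdot\big(\tau_j-\tau_i-A_0^T(x_j-x_i)\big)\big|\le C(h^2/\theta_i)\,|A_0\xi|,\qquad j\in I_i.$$
Take $J=A_0(A_0^TA_0)^{-1}$, so that $JA_0^T=A_0J^T=P_{x_i}$. Substituting $\xi=J^Ta$ for unit vectors $a\in\mathbb R^m$ yields
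$$|J(\tau_j-\tau_i)-P_{x_i}(x_j-x_i)|\le Ch^2/\theta_i.$$
Since $|(I-P_{x_i})(x_j-x_i)|\le Ch^2$, the claim follows. Finally, $h+\theta$ varies by a bounded factor on balls of radius $h$, so (S2) bounds the sum over $i$ by the integral. ∎

For the converse we need to know that the sample determines polynomials of low degree. Given $y\in M$ and quantities $f_j$ attached to the data points, write
$$z_j=P_y(x_j-y),\qquad \|f_j\|_y^2=\frac1{Nh^d}\sum_{x_j\in B(y,h/2)}|f_j|^2.$$

**Lemma 3.2.** *Every scalar or vector polynomial $f$ of degree at most two on $T_yM$ satisfies*
$$|f(0)|+h\|Df(0)\|+h^2\|D^2f\|\le C\|f(z_j)\|_y.$$

*Proof.* It suffices to treat scalar $f$. Let $a$ be the maximum of $|f|$ on the disc $|z|\le h/3$, attained at $z_*$. Comparing $f(0)$, $f(z)$ and $f(-z)$ bounds the constant, linear and quadratic parts of $f$ on this disc by $a$, $a$ and $2a$. Thus the left side is at most $Ca$, and $|Df|\le18a/h$ within distance $h/100$ of the disc.

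Choose $x\in M$ with $P_y(x-y)=z_*$ and $|x-y|\le h/3+Ch^2$. The data points in $B(x,h/100)$ lie in $B(y,h/2)$ and satisfy $|f(z_j)|\ge a/2$. The result follows from (S2). ∎

**Lemma 3.3.** *For every $T$ there are a closed set $\Delta\subset M$, a smooth immersion $u$ of $M\setminus\Delta$, and a measurable function $\gamma\ge1$ on $M$ such that*

1. $\Gamma_u\le C\gamma$ *on* $M\setminus\Delta$;
2. $\gamma\ge c/h$ *within distance $h/2$ of* $\Delta$;
3. $\int_M\gamma^p\le C\big(1+h^{-2p}\mathcal E_p(T)\big)$.

*Proof.* Let $Y$ be a maximal $(h/20)$-separated subset of $M$. For $y\in Y$, choose a data point $x_i\in B(y,h/100)$ with the least $\varepsilon_i$. Put $\rho_y=\varepsilon_i/h$, and let $b_y,J_y$ attain the minimum in (2.1). The balls $B(y,h/100)$ are disjoint, so (S2) gives $h^d\sum_y\rho_y^p\le\kappa h^{-p}\mathcal E_p(T)$.

Fix a small constant $\rho_0$, and call $y$ *good* if $\rho_y\le\rho_0$. Let $\Delta$ be the union of the closed balls of radius $h/8$ around the other points of $Y$, and set
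$$\gamma(x)=1+h^{-1}\max\{\rho_y:y\in Y,\ |x-y|<h\}.$$
Properties 2 and 3 follow at once.

Write $r_j^y=x_j-b_y-J_y\tau_j$. By (S1) and (S2), $\|r_j^{y'}\|_y\le Ch\rho_{y'}$ whenever $|y-y'|\le h/4$.

Let $y$ be good. Suppose that a unit vector $a\in T_yM$ satisfies $a^TJ_y=0$. Then $a\cdot r_j^y$ equals $a\cdot z_j$ plus a constant, and Lemma 3.2 gives $1\le C\rho_0$. This is false for small $\rho_0$, so $P_yJ_y:\mathbb R^d\to T_yM$ is invertible. Define a frame $A_y$ at $y$ and an affine map $\ell_y:\mathbb R^m\to\mathbb R^d$ by
$$A_y^T=(P_yJ_y)^{-1}P_y,\qquad \ell_y(x)=A_y^T(x-b_y).$$
Then $\ell_y(x_j)-\tau_j=A_y^Tr_j^y$, and hence
$$|\xi\cdot(\ell_y(x_j)-\tau_j)|\le|A_y\xi|\,|r_j^y|. \tag{3.2}$$

Next let $y,y'$ be good with $|y-y'|\le h/4$. Put $a=A_y\xi$, $a'=A_{y'}\xi$, $f=\xi\cdot(\ell_{y'}-\ell_y)$ and $s=h+\rho_y+\rho_{y'}$. Since $|x_j-y-z_j|\le Ch^2$, inequality (3.2) gives
$$\|f(y+z_j)\|_y\le Chs(|a|+|a'|).$$
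Lemma 3.2, together with $|(I-P_y)a'|\le Ch|a'|$, now bounds $|f(y)|/h+|a'-a|$ by $Cs(|a|+|a'|)$. Because $s$ is small, this implies $|a'|\le2|a|$, and therefore
$$|f(y)|/h+|a'-a|\le Cs|a|. \tag{3.3}$$

Take a smooth partition of unity $\psi_y$, $y\in Y$, with $\psi_y$ supported in $B(y,h/8)$ and $\|D^j\psi_y\|\le Ch^{-j}$ for $j=1,2$. On $M\setminus\Delta$ only good points contribute, and we define $u=\sum_y\psi_y\ell_y$ there. Let $x\notin\Delta$ lie in the support of $\psi_y$. Near $x$ we have $u=\ell_y+\sum_{y'}\psi_{y'}(\ell_{y'}-\ell_y)$, with boundedly many terms, each of which satisfies (3.3). Differentiating once and twice gives
$$|A(x)\xi-A_y\xi|\le C(h+\rho_0)|A_y\xi|,\qquad \|D(A\xi)(x)\|\le C\gamma(x)|A_y\xi|. \tag{3.4}$$
The constants in (3.3) and (3.4) do not depend on $\rho_0$. For small $\rho_0$, it follows that $u$ is an immersion with property 1. ∎

**Remark.** These estimates are relative to $|A_y\xi|$, for each $\xi$ separately. This is why no bound on the size or the condition number of the Jacobi matrices is needed.

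## 4. Constructing Global Coordinates

We will immerse most of $M$ and leave some holes. The first lemma disposes of a hole by spreading a thin collar over all of it except its center.

**Lemma 4.1.** *Let $\Lambda\ge1$, and let $v$ be an immersion of $\{1/2\le|z|\le1\}\subset\mathbb R^d$ into $\mathbb R^d$ with $Dv$, $(Dv)^{-1}$ and $D^2v$ bounded by $\Lambda$. Let $\mu:(0,1]\to(0,1]$ be locally Lipschitz, with $r|\mu'|\le\mu$ and $\int_0^1\mu\,dr/r\le\Lambda$. Then there is an immersion $\tilde v$ of $\{0<|z|\le1\}$, equal to $v$ near $|z|=1$, such that*
$$\|(D\tilde v)^{-1}\|\,\|D^2\tilde v\|\le\frac{C(\Lambda)}{|z|\,\mu(|z|)}.$$

*Proof.* Let $\zeta:(0,1]\to[0,1]$ be smooth, zero on $(0,3/4]$ and equal to one near $1$. Define $\phi$ by $\phi(1)=1$ and
$$\phi'=\zeta+(1-\zeta)\frac{\mu}{4\Lambda r}.$$
Then $1/2\le\phi\le1$, and $\phi(r)=r$ near $1$. Moreover, $c\mu/r\le\phi'\le C/r$ and $|\phi''|\le C/r^2$. Put $r=|z|$ and $\Psi(z)=\phi(r)z/r$. The singular values of $D\Psi$ are $\phi'$ and $\phi/r$, and $\|D^2\Psi\|\le C/r^2$. Thus $\tilde v=v\circ\Psi$ satisfies $\|(D\tilde v)^{-1}\|\le Cr/\mu$ and $\|D^2\tilde v\|\le C/r^2$. ∎

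A *pair* $(u,\omega)$ on a $d$-manifold $V$ consists of a map $u:V\to\mathbb R^d$ and a field of linear isomorphisms $\omega_x:T_xV\to\mathbb R^d$. It is *holonomic* on a set if $\omega=Du$ there. We use the following classical form of the $h$-principle for immersions; see [5, 7] and [3, section 7.2].

**Theorem 4.2 (Smale, Hirsch, Gromov).** *Let $V$ be an open subset of a smoothly triangulated $d$-manifold. Let $\Sigma,F\subset V$ be finite subcomplexes with $\dim\Sigma<d$, and let $U\subset V$ be an open neighborhood of $\Sigma$. A smooth pair on $V$ that is holonomic near $F$ can be changed, on a compact subset of $U\setminus F$, into a smooth pair that is holonomic near $\Sigma\cup F$.*

The usual statement provides a homotopy of pairs near $\Sigma$, constant near $\Sigma\cap F$ and ending at a holonomic pair. The form above follows by replacing the homotopy parameter with a cutoff function supported close to $\Sigma$.

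**Theorem 4.3.** *The upper bounds of Theorem 2.1 hold if $q=d$, and also if $p=q=1$.*

*Proof.* Let $q=d$. A field of frames on $M^{d-1}$ can be extended to a neighborhood and smoothed. Theorem 4.2, with $F$ empty, then gives an immersion of a neighborhood of $M^{d-1}$. Parametrize each open $d$-simplex by $\mathbb R^d$ so that $\{|z|\ge1/2\}$ is mapped into this neighborhood, and apply Lemma 4.1. We obtain an immersion $u$ of $M$ minus a fixed finite set.

Let $r(x)$ be the distance to this set, truncated at $1$. The function $r\mu(r)$ is nondecreasing and 2-Lipschitz, and it grows by a factor of at most four when $r$ is doubled. Hence (3.1) gives $\Gamma_u\le C/\theta$ with $\theta=r\mu(r)$, and Lemma 3.1 applies. We choose $\mu$ as follows, with $0<\alpha<1$.

| Range of $p$ | $\mu(r)$ | Bound on $\int_M(h+\theta)^{-p}$ |
|---|---|---|
| $p<d$ | $r^\alpha$, with $p(1+\alpha)<d$ | $C$ |
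| $p=d$ | $\min(1,r/h)/L$ | $CL^{d+1}$ |
| $p>d$ | $\min(r/h,h/r)^\alpha$, with $p(1-\alpha)>d$ | $Ch^{d-p}$ |

In each case, the last column follows by bounding the integrand by $h^{-p}$ for $r<h$ and by $\theta^{-p}$ for $r\ge h$.

For $p=q=d=2$ we need a better map. In this case $M$ is orientable, so it is a compact Riemann surface and carries a nonconstant meromorphic function $u$. Near each of its finitely many poles and critical points, $u=z^n+\text{const}$ in a holomorphic coordinate, with $n$ a nonzero integer. By (3.1), $\Gamma_u\le C/\theta$, where $\theta$ is the distance to these points. Lemma 3.1 gives $\mathcal E_2^*\le Ch^4L$.

Finally let $p=q=1$, and use a separate smooth chart on each $d$-simplex. As in Lemma 3.1, the points at distance more than $2\kappa h$ from $M^{d-1}$ have $\varepsilon_i\le Ch^2$. The other points form a fraction at most $Ch$ of the sample and satisfy (2.2). Thus $\mathcal E_1^*\le Ch^2$. ∎

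When $q<d$, the singular set has positive dimension, and the construction has to be controlled at every distance from it. We start with a field of frames.

**Lemma 4.4.** *There are a Lipschitz function $t:M\to[0,1]$ with $\operatorname{vol}\{t<s\}\le Cs^q$ for all $s>0$, and a field of frames $W$ on $\Omega=\{t>0\}$ with singular values in $[c,C]$ and local Lipschitz constant at most $C/t$.*

*Proof.* The vertices of the barycentric subdivision correspond to the simplices $\sigma$ of the triangulation. Let $\lambda_\sigma$ be their barycentric coordinates, which are Lipschitz functions on $M$, and put $t=\sum_{\dim\sigma<q}\lambda_\sigma$. On each $d$-simplex of the subdivision, $t$ is the sum of $q$ of the $d+1$ coordinates. This gives the volume bound. Also $\{t=1\}=M^{q-1}$.

For $x\in\Omega$ and $0\le s\le1$, let $\Phi_s(x)$ be the point with coordinates $(1-s+s/t)\lambda_\sigma$ for $\dim\sigma<q$, and $(1-s)\lambda_\sigma$ otherwise. Then $\Phi_0$ is the identity and $\Phi_1$ maps into $M^{q-1}$. The map is $C$-Lipschitz in $s$ and locally $(C/t)$-Lipschitz in $x$.

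By the definition of $q$, there is a continuous field of frames $W_0$ on $M^{q-1}$. Smoothing it and projecting onto the tangent spaces makes it Lipschitz. Choose a fixed $n$ so large that consecutive projectors $\Pi_j(x)=P_{\Phi_{j/n}(x)}$ differ by at most $1/2$ in norm, and set
$$W(x)=\Pi_0(x)\Pi_1(x)\cdots\Pi_{n-1}(x)\,W_0(\Phi_1(x)).$$
Each projection shortens the vectors to which it is applied by a factor of at most two. The stated bounds follow. ∎

Next we make Theorem 4.2 uniform. Let $Q_s=[-s,s]^d$, and measure neighborhoods in $\mathbb R^d$ in the maximum norm. A pair on $Q_4$ is *$\Lambda$-bounded* if $u$, $Du$, $\omega$, $\omega^{-1}$ and the Lipschitz constants of $Du$ and $\omega$ are all bounded by $\Lambda$. For an integer $n\ge4$, consider the standard grid of closed cubes of side $1/n$. Let $\Sigma_n$ be the union of the boundaries of the grid cubes in $Q_1$.

**Lemma 4.5.** *Given $\Lambda$ and $n$, there are $\Lambda'$ and $\delta>0$ with the following property. Let $F\subset Q_3$ be a union of grid cubes, and let $(u,\omega)$ be a $\Lambda$-bounded pair that is holonomic on the $(1/n)$-neighborhood of $F$. Then there is a $\Lambda'$-bounded pair that agrees with $(u,\omega)$ on $F$ and outside $Q_3$, and is holonomic on the $\delta$-neighborhood of $\Sigma_n\cup F$.*

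*Proof.* There are finitely many possible $F$, so we may fix one. Let $F^+$ be its closed $1/(3n)$-neighborhood. Fix a smooth function $\zeta$ with values in $[0,1]$ that vanishes on $F$ and outside $Q_3$, and equals one on $Q_2\setminus F^+$.

Let $\eta>0$. By the Arzelà–Ascoli theorem, the pairs satisfying the hypotheses have a finite $(\eta/2)$-net in the uniform norm. Mollify its members. This gives finitely many smooth *model* pairs on the interior of $Q_{7/2}$, each holonomic on the $1/(2n)$-neighborhood of $F$, such that every $(u,\omega)$ as in the statement is within $\eta$ of some model $(u_0,\omega_0)$. Put
$$u_1=u+\zeta(u_0-u),\qquad \omega_1=\omega+\zeta(\omega_0-\omega)+(u_0-u)D\zeta.$$
If $\eta$ is small in terms of $\Lambda$ and $\zeta$ only, then $\|\omega_1^{-1}\|\le2\Lambda$. Since
$$\omega_1-Du_1=(1-\zeta)(\omega-Du)+\zeta(\omega_0-Du_0),$$
the pair $(u_1,\omega_1)$ is holonomic near $F^+$. It coincides with the model on the open set $\operatorname{int}Q_2\setminus F^+$.

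Apply Theorem 4.2 once to each model, with the sets $\Sigma_n$, $F^+$ and $U=\operatorname{int}Q_2$. The model changes only on a compact subset of $\operatorname{int}Q_2\setminus F^+$, so we can make the same change to $(u_1,\omega_1)$. The result is holonomic on a neighborhood of $\Sigma_n\cup F$ that depends only on the model. As there are finitely many models, $\Lambda'$ and $\delta$ can be chosen uniformly. ∎

**Theorem 4.6.** *The upper bounds of Theorem 2.1 hold if $q<d$.*

*Proof.* The case $p=q=1$ has been treated. We first assume that $p<d$.

*Step 1: charts.* Let $c_0$ be a small constant. Choose a maximal family of points $y_\nu\in\{t\ge h\}$ whose geodesic balls of radii $c_0t_\nu/4$ are disjoint, where $t_\nu=t(y_\nu)$. Identify $T_{y_\nu}M$ isometrically with $\mathbb R^d$, and define
$$\chi_\nu(z)=\exp_{y_\nu}(c_0t_\nu z),\qquad z\in Q_4.$$
Because $t$ is Lipschitz and $c_0$ is small, $t_\nu/2\le t\le2t_\nu$ on $\chi_\nu(Q_4)$. By maximality, the sets $\chi_\nu(Q_1)$ cover $\{t\ge h\}$. The transition maps have uniformly bounded first and second derivatives.

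A comparison of volumes shows that each $\chi_\nu(Q_4)$ meets boundedly many others. We can therefore divide the charts into $n_0$ classes, each consisting of disjoint charts, with $n_0$ independent of $h$.

For $G\subset\Omega$, let $G^\delta$ be its $\delta$-neighborhood for the line element $|dx|/t$. In every chart, this line element is uniformly comparable to the Euclidean one.

*Step 2: an immersion with holes.* For $j=0,\dots,n_0$ we construct a pair on $\Omega$, a compact set $G_j$, and a finite family of disjoint open *cells*. They will have the following properties, with $\Lambda_j$, $\delta_j$ and the grid sizes independent of $h$.

- (a) The pair is $\Lambda_j$-bounded in every chart and holonomic on $G_j^{\delta_j}$.
- (b) Each cell is the image under a chart of the interior of a grid cube in $Q_1$, and its boundary lies in $G_j$.
- (c) The set $G_j$ and the cells cover $\chi_\nu(Q_1)$ for every chart in the first $j$ classes.

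For $j=0$, take $u=0$ and $\omega=W^T/t$, with $G_0$ empty and no cells. Lemma 4.4 gives (a).

Suppose that stage $j$ is complete. For each chart in class $j+1$, let $F_\nu$ be the union of the grid cubes of side $1/n$ in $Q_3$ whose images meet $G_j^{\delta_j/2}$. If $n$ is large in terms of $\delta_j$, the pair is holonomic on the $(1/n)$-neighborhood of $F_\nu$. Apply Lemma 4.5 in all these disjoint charts, and set
$$G_{j+1}=G_j\cup\bigcup_\nu\chi_\nu(\Sigma_n\cup F_\nu).$$
The pair has not changed on $G_j^{\delta_j/2}$. Together with Lemma 4.5 and the bounds on the transition maps, this gives (a).

Consider the image of the interior of a grid cube in $Q_1$ that does not belong to $F_\nu$. It is connected and misses $G_j$, which contains the boundaries of all old cells. Hence it either lies in an old cell or is disjoint from all of them. We add it to the family in the second case. This gives (b) and (c).

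*Step 3: filling the holes.* After stage $n_0$, the map $u$ is an immersion on a collar inside the boundary of every cell $H$. In the chart of $H$, this collar has a fixed width, and $Du$, $(Du)^{-1}$ and $D^2u$ are uniformly bounded on it. Parametrize the open grid cube by $\mathbb R^d$ so that $\{|z|\ge1/2\}$ is mapped into the collar. Up to translation, at most $n_0$ parametrizations are needed, and they do not depend on $h$.

Fix $0<\alpha<1$ with $p(1+\alpha)<d$, and redefine $u$ in each cell by Lemma 4.1 with $\mu(r)=r^\alpha$. Let $x_H$ be the resulting puncture in $H$, and put $t_H=t(x_H)$. Define
$$\theta_H(x)=|x-x_H|\,\min\Big(1,\frac{|x-x_H|}{t_H}\Big)^{\alpha},\qquad \theta=\min\Big\{(t-h)_+,\ \min_H\theta_H\Big\}.$$
By (3.1), $\Gamma_u\le C/\theta_H$ on $H\setminus\{x_H\}$. The changes are compactly supported in the cells, so $\Gamma_u\le C/t$ near every point of $G_{n_0}$ that lies in no cell. By (c), $u$ is therefore an immersion of $\{\theta>0\}$ with $\Gamma_u\le C/\theta$. Each $\theta_H$ is 2-Lipschitz, so Lemma 3.1 applies.

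*Step 4: the error.* If $|x-x_H|\ge t_H$, then $t(x)\le C|x-x_H|=C\theta_H(x)$. Hence
$$\int_M(h+\theta)^{-p}\le C\int_M(h+t)^{-p}+\sum_H\int_{B(x_H,t_H)}\theta_H^{-p}.$$
By the choice of $\alpha$, each term of the sum is at most $Ct_H^{d-p}$. Each chart contributes boundedly many cells. Moreover, $\chi_\nu(Q_1)$ has volume comparable to $t_\nu^d$, and $h+t\asymp t_\nu$ on it. Since the charts have bounded overlap, the sum is at most $C\int_M(h+t)^{-p}$.

By the volume bound in Lemma 4.4, this integral is at most $C$, $CL$ or $Ch^{q-p}$, according as $p<q$, $p=q$ or $p>q$. Lemma 3.1 gives the required bounds.

Finally, if $p\ge d$, choose $p'$ with $q<p'<d$. By (2.2),
$$\mathcal E_p^*\le(\kappa h)^{p-p'}\mathcal E_{p'}^*\le Ch^{p+q}.\qquad∎$$

## 5. Error Analysis for Arbitrary Coordinates

Fix any $T$, and let $\Delta$, $u$, $\gamma$ and $A=\nabla u$ be given by Lemma 3.3. We will examine $u$ on translated copies of the skeleton $K=M^q$. We identify each $q$-simplex of $K$ with a fixed Euclidean simplex and use its distance and measure.

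Let $\pi$ be the nearest-point projection onto $M$. For $v$ in a small fixed ball around $0\in\mathbb R^m$, put $g_v(x)=\pi(x+v)$. These maps are diffeomorphisms of $M$ homotopic to the identity, with $Dg_v$, $(Dg_v)^{-1}$ and $D^2g_v$ uniformly bounded. If $v$ is uniformly distributed, then $g_v(x)$ has a density on $M$ bounded independently of $x$. Hence, for measurable $K'\subset K$,
$$\mathbb E_v\int_{K'}(\gamma\circ g_v)^p\le C\,|K'|\int_M\gamma^p. \tag{5.1}$$
Let $Z_v=K\cap g_v^{-1}(\Delta)$. If $z\in Z_v$ lies in a $q$-simplex $\sigma$, property 2 of Lemma 3.3 gives
$$\int_{\sigma\cap\{|z'-z|<h/2\}}(\gamma\circ g_v)^p\,dz'\ge ch^{q-p}. \tag{5.2}$$

**Theorem 5.1.** *For every $T$ and $p\ge1$, we have $\mathcal E_p(T)\ge ch^{2p}$. If $p>q$, then $\mathcal E_p(T)\ge ch^{p+q}$.*

*Proof.* Since $M$ is closed, its second fundamental form $\mathrm{II}$ is not identically zero. By (S2), $\|\mathrm{II}\|\ge c$ at a fraction at least $c$ of the data points. Let $x_i$ be one of these, and let $b,J$ attain the minimum in (2.1). Choose an orthogonal projector $\Pi$ of rank $m-d$ with $\Pi J=0$. With $y=x_i$, Taylor's formula gives
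$$\Pi(x_j-b-J\tau_j)=\Pi\big(y-b+z_j+\tfrac12\mathrm{II}(z_j,z_j)\big)+O(h^3).$$
By Lemma 3.2,
$$h\|\Pi P_y\|+h^2\|\Pi\,\mathrm{II}\|\le C(\varepsilon_i+h^3).$$
The projectors $\Pi$ and $I-P_y$ have equal rank, so $\|\Pi-(I-P_y)\|=\|\Pi P_y\|$. Thus either $\|\Pi P_y\|\ge1/2$ or $\|\Pi\,\mathrm{II}\|\ge\|\mathrm{II}\|/2$. In both cases $\varepsilon_i\ge ch^2$, which proves the first bound.

Next we show that $Z_v$ is never empty. If it were empty and $q<d$, then $A\circ g_v$ would trivialize $g_v^*TM$ over $K$. This bundle is isomorphic to $TM|_K$, which is nontrivial. If it were empty and $q=d$, then $u$ would be an immersion of all of $M$, which is impossible at a maximum of its first component.

Now (5.1) and (5.2) give $\int_M\gamma^p\ge ch^{q-p}$. For $p>q$ and small $h$, property 3 of Lemma 3.3 yields the second bound. ∎

At the critical exponent, the neighborhoods meeting $\Delta$ do not by themselves account for the error. We must collect contributions from many scales.

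**Theorem 5.2.** *If $q\ge2$, then $\mathcal E_q(T)\ge ch^{2q}L$ for every $T$.*

*Proof.* By Lemma 3.3, it suffices to derive a contradiction from $\int_M\gamma^q\le\eta L$, where $\eta$ is a small constant and $h$ is small.

*Step 1: choosing the translate.* Let $K'$ consist of the points within $2\sqrt h$ of the boundary of their $q$-simplex, so that $|K'|\le C\sqrt h$. By (5.1), there is a $v$ such that, with $g=g_v$,
$$\int_K(\gamma\circ g)^q+h^{-1/2}\int_{K'}(\gamma\circ g)^q\le C\eta L. \tag{5.3}$$
Since $L\sqrt h\to0$, inequality (5.2) shows that $Z_v$ stays at distance more than $\sqrt h$ from the boundaries of the simplices.

*Step 2: enclosing the defects.* Fix a $q$-simplex $\sigma$ for which $Z=Z_v\cap\sigma$ is nonempty, and put $s_j=10^jh$. Let $Z_0$ be a maximal $s_0$-separated subset of $Z$, and let $Z_{j+1}$ be a maximal $s_{j+1}$-separated subset of $Z_j$. Every point of $Z$ is at distance less than $2s_j$ from $Z_j$. By (5.2) and (5.3), $Z_0$ has at most $C\eta L$ points.

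There are at least $L/5$ indices $j\ge0$ with $4s_j<\sqrt h$, and at most $C\eta L$ indices with $Z_{j+1}\ne Z_j$. So at least $L/10$ indices satisfy both $4s_j<\sqrt h$ and $Z_{j+1}=Z_j$. For such an index, $Z_j$ is $10s_j$-separated. The annuli
$$3s_j\le|z-z_0|\le4s_j,\qquad z_0\in Z_j,$$
are therefore disjoint. They lie in the interior of $\sigma$ and in $\{s_j<\operatorname{dist}(\cdot,Z)\le4s_j\}$, so annuli with different indices are disjoint as well.

By (5.3), there is one index for which the integral of $(\gamma\circ g)^q$ over the annuli is at most $C\eta$. In each of these annuli, choose a concentric sphere $S$, of radius $s$, with
$$s\int_S(\gamma\circ g)^q\le C\eta. \tag{5.4}$$
The closed balls bounded by these spheres are disjoint, and their interiors cover $Z$. We do this in every $q$-simplex that meets $Z_v$.

*Step 3: the frame is nearly constant on each sphere.* The functions $\log|A\xi|$ and $A\xi/|A\xi|$ have derivatives bounded by $\Gamma_u\le C\gamma$. The sphere $S$ is connected and has dimension $q-1$. Morrey's inequality on $S$ gives $\operatorname{osc}_Sf\le C\big(s\int_S|Df|^q\big)^{1/q}$ for smooth $f$. Applying it to these two functions composed with $g$, and using (5.4), we obtain
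$$|A(g(z))\xi-A(g(z_*))\xi|\le C\eta^{1/q}\,|A(g(z_*))\xi| \tag{5.5}$$
for all $z,z_*\in S$ and all $\xi$.

*Step 4: the contradiction when $q<d$.* Outside the open balls, $A\circ g$ is a field of frames for $g^*TM$ over $K$. Consider a ball with center $z_0$, and fix $z_*$ on its boundary $S$. At the point $z'=z_0+\lambda(z-z_0)$, where $z\in S$ and $0\le\lambda\le1$, use the matrix
$$P_{g(z')}\big(\lambda A(g(z))+(1-\lambda)A(g(z_*))\big).$$
By (5.5), its value on $\xi$ differs from $A(g(z_*))\xi$ by at most $C(\eta^{1/q}+\sqrt h)|A(g(z_*))\xi|$. It is therefore a frame. We have trivialized $g^*TM$ over all of $K$, contrary to the definition of $q$.

*Step 5: the contradiction when $q=d$.* Now $K=M$. Let $f$ be the first component of $u\circ g$, restricted to the complement of the open balls. It has no critical point, so it attains its maximum at a point $z_*$ on one of the spheres $S$. In the coordinates of the simplex, the nonzero vector $a=\nabla f(z_*)$ must point toward the center of $S$.

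By (5.5) and the bounds on $g$, we have $|\nabla f-a|\le|a|/2$ on $S$. Integrate along a half great circle from $z_*$ to its antipode $z^*$. This gives
$$f(z^*)-f(z_*)\ge2s|a|-\tfrac{\pi}{2}s|a|>0,$$
which contradicts maximality. ∎

Theorems 4.3, 4.6, 5.1 and 5.2 together prove Theorem 2.1.

The coordinates constructed in section 4 are singular. Our last result shows that smooth coordinates lose the whole benefit of orientability.

**Theorem 5.3.** *Let $M$ be orientable, and let $f:M\to\mathbb R^d$ be a $C^1$ map that has rank $d$ somewhere. There are $\delta,c_f>0$ such that, for small $h$, we have $\mathcal E_2(T)\ge c_fh^3$ whenever $\tau_i=\tilde f(x_i)$ for a map with $\|\tilde f-f\|_{C^1}\le\delta$.*

*Proof.* By Stokes' theorem, $\int_M\det Df=0$. Hence there are points $x_+$ and $x_-$ at which $\det Df$ has opposite signs. For any $y$ and $x_j\in B(y,h/2)$,
$$|\tau_j-\tilde f(y)-\nabla f(y)^Tz_j|\le(C\delta+o(1))h\qquad\text{as }h\to0.$$
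Combining this with (3.2), Lemma 3.2 and (3.4), we find for $x\notin\Delta$ that
$$|A(x)\xi-\nabla f(x)\xi|\le C(h+\rho_0)|A(x)\xi|+(C\delta+o(1))|\xi|.$$
For small $\rho_0$, $\delta$ and $h$, the right side is at most $(|A\xi|+|\nabla f\,\xi|)/2$ in fixed neighborhoods of $x_\pm$. There the segment from $A$ to $\nabla f$ consists of frames, so the two have the same orientation.

The orientation of $A$ is locally constant on $M\setminus\Delta$. Thus every path between the two neighborhoods meets $\Delta$. Replace $K$ by a smooth arc from $x_-$ to $x_+$, and shrink the ball of translations. The one-dimensional versions of (5.1) and (5.2) give $\int_M\gamma^2\ge c_f/h$, and Lemma 3.3 finishes the proof. ∎

**Remark.** Suppose that the output of a method converges in $C^1$ to a map that has rank $d$ somewhere. On every closed orientable manifold, that method misses the optimum of (1.1) by a factor of order at least $1/(hL)$. This applies to LTSA whenever its output converges in this sense. We do not prove such convergence here.

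## 6. Examples

We apply Corollary 2.2 to some familiar parameter spaces. Orientable 3-manifolds are parallelizable. The total Stiefel–Whitney class of both $\mathbb{RP}^n$ and $\mathbb{CP}^n$ is $(1+a)^{n+1}$, where $a$ generates the mod 2 cohomology ring. Kendall's space of shapes of $n$ labeled points in the plane is $\mathbb{CP}^{n-2}$ [10]. For any smooth embedding, these facts give the following orders.

| Manifold | Order of $\mathcal E_2^*$ |
|---|---|
| Klein bottle; $\mathbb{RP}^d$ with $d$ even | $h^3$ |
| $S^2$; the 2-torus | $h^4\log(1/h)$ |
| $\mathbb{RP}^d$ with $d\equiv1\pmod4$, $d\ge5$ | $h^4\log(1/h)$ |
| Planar shapes of $n\ge4$ points, $n$ even | $h^4\log(1/h)$ |
| Planar shapes of $n\ge5$ points, $n$ odd | $h^4$ |
| $\mathbb{RP}^d$ with $d\equiv3\pmod4$ | $h^4$ |
| $SO(3)$; $S^2\times S^1$; tori of dimension at least three | $h^4$ |

For planar shapes, the order depends on the parity of the number of landmarks. The flat 2-torus has a parallel field of frames and still pays the logarithm, so the answer cannot be read off from the frames alone. Adding a third angle removes the logarithm.

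The threshold $q$ of Theorem 2.1 is itself restricted. If $q<d$, some field of frames fails to extend from $M^{q-1}$ to $M^q$, so the stable group $\pi_{q-1}(O(d))$ is nontrivial. By Bott periodicity [2], either $q=d$ or $q\equiv0,1,2,4\pmod8$. Thus, whatever the manifold, the transition between the regimes $h^{2p}$ and $h^{p+q}$ can occur below the dimension only at $p=1,2,4,8,9,10,12,\dots$.

The orders also survive small noise. If each data point is moved by at most $\eta$ and the index sets are kept, then each $\varepsilon_i(T)$ changes by at most $\eta$. By Minkowski's inequality, so does $(\mathcal E_p^*)^{1/p}$. Theorem 2.1 therefore remains valid for $\eta\le ch^2$.

## 7. Conclusions and Future Work

We have determined the order of the optimal nonlinear alignment error on every closed manifold of dimension at least two. Only three orders occur. They are decided by orientability, by the second Stiefel–Whitney class, and by whether the manifold is a surface. Several questions remain.

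1. When $p=q=d\ge3$, our bounds differ by a factor $L^d$. For a sphere, stereographic projection and Lemma 3.1 show that the lower bound is sharp. We do not know the correct power of the logarithm for the 3-torus with $p=3$.

2. We have not identified the leading constants. For dense uniform samples, we expect the $h^3$ term to be proportional to the least area of a cut that makes $M$ orientable. For $d\ge3$, we expect the logarithmic term to involve the least volume of a cycle dual to $w_2$.

3. Our coordinates are locally invertible away from a small set, but they may overlap globally. It would be useful to know the optimal order when overlaps are penalized.

4. The upper bounds are existence results. Whether the alternating least squares iteration suggested in [21], or any efficient algorithm, attains these orders is open.
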